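# Instance-Based Prediction with Local Profiles: Worst-Case Confidence on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credible instance-based learning predicts a set of labels by intersecting constraints contributed by stored cases. With one global similarity profile on $m$ bins and $n$ independent cases, it errs with probability at most $2m/(n+1)$. We ask what remains of this guarantee if every stored case has its own profile, all cases are used, and nothing is assumed about the real-valued labels. In a noise-free example on the unit interval, the confidence eventually stays below $0.38$. For instances distributed uniformly on the unit sphere and any fixed partition of the inner products into intervals, we determine the exponential order of the worst-case error as the dimension grows, uniformly in $n$. The error has one peak for each absolute value of a bin boundary and ends on an exponentially small but positive floor. A single label distribution attains this order for all partitions and memory sizes.

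## 1 INTRODUCTION

Instance-based learning answers a query by consulting stored cases. Hüllermeier [7] turned this principle into a method with a confidence guarantee, called CIBL. A *similarity profile* records how far apart the labels of two instances have been observed to be, given the similarity of these instances. Each stored case then confines the label of the query to a neighborhood of its own label, and the prediction is the intersection of these neighborhoods. For a profile with $m$ bins learned from $n$ cases, the true label is missed with probability at most $2m/(n+1)$.

The more precise predictions in [7] come from a variant, CIBL-L, in which each case keeps a *local* profile. Guarantees for local profiles are discussed in [6, 8]. However, the counting argument behind such bounds charges one critical case to every bin of every profile. This is informative if few cases carry a profile, and vacuous if all of them do. The margin bounds of [1] concern a different formulation of case-based inference.

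In this paper, we ask how credible CIBL-L is when all cases carry a profile and the labels are arbitrary real random variables. In contrast to CIBL, the answer depends on the geometry of the instance space. In one dimension, most predictions can be wrong however large the memory is. On a high-dimensional sphere, concentration of measure, usually an obstacle to similarity search [11], restores a guarantee for all label distributions. We determine its exact exponential order.

The main difficulty is that a bin is an annulus rather than a ball. We have to bound the set of instances whose annulus misses a given random sample. This resembles the double cap problem on sets without orthogonal pairs, for which a sharp two-set inequality was recently announced in [9]. Such inequalities compare the measures of two sets and are silent if one of them is finite. We therefore prove a lemma on hyperplane arrangements that replaces an excluded interval of inner products by one-sided constraints.

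Section 2 fixes the notation, and Section 3 states and discusses the results. The upper and lower bounds are proved in Sections 4 and 5.

## 2 PRELIMINARIES

The stored cases $(x_i,\lambda_i)$, $1\le i\le n$, and the query $(x_0,\lambda_0)$ are independent with a common distribution $P$. Labels are real and may be noisy. The similarity of two labels is a strictly decreasing function of their distance.

The similarity degrees between instances are partitioned into $m$ intervals, called *bins*. We say that $x$ lies in the bin $I$ of $x_i$ if the similarity of $x$ and $x_i$ belongs to $I$. The empirical local profile of case $i$ amounts to the radii
$$R_i(I)=\max\{|\lambda_j-\lambda_i| : 1\le j\le n,\ j\ne i,\ x_j\text{ lies in the bin } I \text{ of } x_i\},$$
where $\max\emptyset=0$, in accordance with the convention of [7]. If $x_0$ lies in the bin $I(i)$ of $x_i$, then CIBL-L predicts
$$C(x_0)=\bigcap_{i=1}^n\big[\lambda_i-R_i(I(i)),\ \lambda_i+R_i(I(i))\big].$$
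We study $\mathrm{err}_n(P)=\Pr(\lambda_0\notin C(x_0))$.

Let $S$ be the unit sphere in $\mathbb R^d$, $d\ge4$, let $\omega$ be its uniform probability measure, and fix $e\in S$. The projection $y$ of a uniform point onto a plane has the density
$$\tfrac{d-2}{2\pi}\,(1-|y|^2)^{(d-4)/2},\qquad |y|<1.\tag{1}$$
We shall repeatedly use two consequences.

* **(U)** An event that implies $1-|y|^2\le v$ has probability at most $\max(v,0)^{(d-2)/2}$.
* **(L)** If $y$ falling into a disc of radius $\delta$ implies an event, and $1-|y|^2\ge v>0$ on this disc, then the event has probability at least $\delta^2v^{d/2}$.

## 3 THE CONFIDENCE OF LOCAL PROFILES

### 3.1 A One-Dimensional Example

We begin with the artificial example of [7], without its noise.

**Proposition 1** *Let $x$ be uniform on $[0,1]$ and $\lambda=x^2$. Let the bins be the intervals of distances separated by $0<\rho_1<\dots<\rho_{m-1}$, and put $L(x)=\#\{k:\rho_k<x\}$. Then*
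$$\limsup_{n\to\infty}\ \Pr(\lambda_0\in C(x_0))\le\int_0^1\frac{dx}{1+L(x)}.$$

*Proof.* Fix $x_0\in(0,1)$. Consider the $1+L(x_0)$ sites $x_0$ and $x_0-\rho_k>0$, and the gap from each site to the next stored instance on its right. These gaps tend to zero in probability, and asymptotically each is equally likely to be the smallest.

Suppose that the smallest gap $g$ belongs to a site $x_0-\rho$ with $\rho>0$, and let $x_i=x_0-\rho+g$. For small $g$, the query lies in the bin of $x_i$ with outer radius $\rho$. No stored instance lies in $[x_0,x_0+g]$. Hence the stored cases of this bin to the right of $x_i$ have labels below $\lambda_0$. Those to the left have labels within $2x_i\rho$ of $\lambda_i$, whereas
$$\lambda_0-\lambda_i=2x_i(\rho-g)+(\rho-g)^2>2x_i\rho$$
for small $g$. So the prediction is wrong. Fatou's lemma completes the proof. □

For the similarity $\exp(-2|x-x'|)$ and the five equal bins used in [7], the integral is less than $0.38$.

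### 3.2 Instances on the Sphere

Now let the instances belong to $S$. The similarity $\exp(-\gamma\|x-x'\|_2)$ recommended in [7] is then an increasing function of $\langle x,x'\rangle$, as is the cosine similarity. We thus describe the bins as the intervals into which $[-1,1]$ is divided by *cuts*
$$-1<t_1<\dots<t_{m-1}<1,\qquad m\ge2.$$
The memory size is measured by $u=n^{-2/d}$, which decreases from $1$ to $0$ as cases are added. For $0\le s<1$ and $0\le u\le1$, define
$$\psi_s(u)=\begin{cases}\dfrac{1-s^2}{u}&\text{if } u\ge1-s^2,\\[2mm] \dfrac{(1+s)^2}{2+2s-u}&\text{if } u\le1-s^2,\end{cases}\qquad\quad \Psi(u)=\max\Big\{u,\ \max_j\psi_{|t_j|}(u)\Big\}.$$
Both functions are continuous in $u$.

Let $P^*$ be the distribution under which $x$ is uniform and $\lambda=\xi\max(\langle x,e\rangle,0)$, where $\xi\in\{0,1\}$ is an independent fair coin.

**Theorem 1** *Fix the cuts and $\varepsilon>0$. There is a $d_0$ such that the following holds for all $d\ge d_0$ and all $n\ge1$.*

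*(a) If $P$ is any distribution on $S\times\mathbb R$ whose instance marginal has density at most $K$ with respect to $\omega$, then*
$$\big(\mathrm{err}_n(P)/K\big)^{2/d}\le\Psi(n^{-2/d})+\varepsilon.$$

*(b) $\ \mathrm{err}_n(P^*)^{2/d}\ge\Psi(n^{-2/d})-\varepsilon$.*

For uniform instances, the worst-case error is therefore $(\Psi(u)+o(1))^{d/2}$. For instance, with two bins separated at $0$ it is
$$\big(2-n^{-2/d}+o(1)\big)^{-d/2}.$$

In general, more data can reduce the confidence. The function $\Psi$ returns to $1$ at each of the memory sizes $n\approx(1-t_j^2)^{-d/2}$. These are the sizes at which a bin begins to be populated. Between two peaks, and after the last one, the error is exponentially small. As $n\to\infty$, it ends on the floor given by
$$\Psi(0)=\tfrac12\big(1+\max_j|t_j|\big).$$

### 3.3 Practical Issues

Dropping constraints only enlarges $C(x_0)$. Hence part (a) also covers the version of CIBL-L that consults only the $k$ nearest neighbors. Part (b) and Proposition 1 concern the full intersection.

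The guarantee does not rest on vacuous predictions. Let $x$ be uniform and $\lambda=\langle x,e\rangle$, and let the top bin be a cap of angular radius $\theta<\pi/2$. Consider a query with $\lambda_0=\sin\beta$ and $|\beta|<\min(\theta,\pi/2-\theta)$. In high dimension, nearly all queries are of this kind.

As $n\to\infty$, the memory contains cases that have the query in their top bin and whose latitude $\alpha<0$ is arbitrarily close to $\beta-\theta$. The radius of such a case is at most $\sin(\alpha+\theta)-\sin\alpha$, so it bounds the prediction from above by $\sin(\alpha+\theta)$. The same argument applies from below. Thus the diameter of $C(x_0)$ tends to zero.

## 4 THE UPPER BOUND

By compactness and the continuity of $\Psi$, it suffices to prove both parts of Theorem 1 along sequences with $d\to\infty$ and $n^{-2/d}\to u\in[0,1]$. We consider such a sequence from now on. Both $P$ and $K\ge1$ may vary with $d$.

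### 4.1 Exposed Instances

Consider all $n+1$ cases and a bin $I$. Say that case $j\neq i$ *wins* for case $i$ if it lies in the bin $I$ of $x_i$ and has a strictly larger label than every other case $l\neq i$ in this bin. Let $p_I$ be the probability that case $0$ wins for some $i$.

If the constraint of case $i$ excludes $\lambda_0$, then case $0$ wins for $i$, either for the given labels or for their negatives. It therefore suffices to show, for every bin, that
$$\limsup\,(p_I/K)^{2/d}\le\Psi(u).\tag{2}$$

Given $q\in(0,1)$, call a case *high* if its label belongs to the top $q$-fraction of the label distribution. Ties are broken at random, so that each case is high with probability exactly $q$. Let $H$ be the set of instances of the high stored cases, and let
$$A(H)=\{x\in S:\ \langle x,b\rangle\notin I\text{ for all }b\in H\}$$
be the set of *exposed* instances.

**Lemma 1** $\ p_I\le q+K\,\mathsf E\,\omega(A(H))$.

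*Proof.* If a case that is not high wins for $i$, then no high case other than $i$ lies in the bin $I$ of $x_i$. Each $i$ has at most one winner. So the winners that are not high are at most as numerous as the cases $i$ with this property. By exchangeability, case $0$ is such a winner with probability at most $\Pr(x_0\in A(H))\le K\,\mathsf E\,\omega(A(H))$. □

### 4.2 Caps

The next lemma is a weighted form of a theorem of Barnes, Özgür and Wu [3]. As in their work, we use the rearrangement inequality of Baernstein and Taylor [2]: for given measures of $B,Z\subseteq S$, the measure of $\{(x,z)\in B\times Z:\langle x,z\rangle\ge w\}$ is largest for concentric caps. Passing to the complement of $Z$ shows that it is smallest for caps with opposite centers.

**Lemma 2** *Fix $a<1$ and $w,v>0$ with $v<a-w^2$. For large $d$, every $\varphi:S\to[0,1]$ with $\int\varphi\,d\omega\ge a^{d/2}$ satisfies*
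$$\int_{\langle x,z\rangle\ge w}\varphi(x)\,d\omega(x)\ge v^{d/2}$$
*for all $z\in S$ outside a set of measure at most $1/10$.*

*Proof.* Suppose that the inequality fails on a set $Z$ of measure $1/10$. The integral of its left-hand side over $Z$ is then at most $v^{d/2}/10$.

This integral is linear in $\varphi$ with a nonnegative kernel, so it is minimized by the indicator of a set of measure $a^{d/2}$. By rearrangement, it is at least its value for the cap $\{\langle x,e\rangle\ge h_d\}$ of this measure and the cap of measure $1/10$ around $-e$. By (U) and (L), $h_d\to\sqrt{1-a}$.

Fix $v'\in(v,a-w^2)$. Outside a set of measure $o(1)$, the points $z$ satisfy $\langle z,e\rangle=o(1)$. For these $z$, (L) gives
$$\omega\{x:\langle x,e\rangle\ge h_d,\ \langle x,z\rangle\ge w\}\ge\delta^2(v')^{d/2}$$
with a fixed $\delta>0$. The integral is thus at least $\delta^2(v')^{d/2}/20$, a contradiction for large $d$. □

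### 4.3 Cells

An exposed instance may have some points of $H$ above the interval $I$ and others below it, in a pattern that varies from instance to instance. We show that a single pattern is essentially as good as all of them together.

The scheme of the proof is to bound the number of local candidates and then to study the resulting cover of the sphere. It is inspired by the work of Blondal et al. [4] on large-margin half-spaces, which uses the Borsuk–Ulam theorem. The splitting step follows the construction of good sets by Malliaris and Shelah [10], and the final step is the Poincaré argument of Gromov and Milman [5].

Let $H\subset S$ be finite and $c\in[-1,1]$. The hyperplanes $\langle x,b\rangle=c$, $b\in H$, divide the closed unit ball into *cells*. On each cell, all the signs of $\langle x,b\rangle-c$ are constant and nonzero. Write $h_A(z)=\sup_{x\in A}\langle x,z\rangle$.

**Lemma 3** *Fix $\eta,\varepsilon\in(0,1)$, and let $d$ be large in terms of $\eta$ and $\varepsilon$ only. Let $A$ be a nonempty subset of the unit ball with $|\langle x,b\rangle-c|\ge\eta$ for all $x\in A$ and $b\in H$. Then there is one cell $Q$ such that, for all $z\in S$ outside a set of measure at most $1/10$, some $x\in Q$ satisfies $\langle x,z\rangle\ge h_A(z)-\varepsilon$.*

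*Proof.* For $|x|\le1$ and $z\in S$, put
$$g(x)=\min\Big\{\eta,\ \min_{b\in H}|\langle x,b\rangle-c|\Big\},\qquad F(x,z)=\langle x,z\rangle-\frac\varepsilon2|x|^2+\frac8\eta\,g(x).$$
Let $V(z)=\max_{|x|\le1}F(x,z)$ and $\delta=\varepsilon\eta^2/32$. Call $x$ *nearly optimal* at $z$ if $F(x,z)\ge V(z)-\delta$.

Since $g=\eta$ on $A$, a nearly optimal point has $F(x,z)\ge h_A(z)+8-\varepsilon$. Using $g\le\eta$ for the first inequality below, and $\langle x,z\rangle-h_A(z)\le2$ for the second, we obtain
$$\langle x,z\rangle\ge h_A(z)-\varepsilon,\qquad g(x)\ge\eta/2.\tag{3}$$
In particular, nearly optimal points lie in cells, and those in different cells are at distance at least $\eta$.

*Step 1: At each $z$, at most $N=N(\eta,\varepsilon)$ cells contain a nearly optimal point.* Choose one such point from each of these cells, and call the resulting set $G_0$. Let $\kappa=\varepsilon\eta^3/400$.

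Starting from $G=G_0$, suppose that some hyperplane splits $G$ into parts with fractions $p,1-p>\kappa$. Their means $m_+,m_-$ are at distance at least $\eta$. If $\bar x$ is the mean of $G$, then
$$p|m_+|^2+(1-p)|m_-|^2=|\bar x|^2+p(1-p)|m_+-m_-|^2\ge|\bar x|^2+\kappa\eta^2/2.$$
Replace $G$ by the part whose mean has the larger norm, and repeat. The process stops after at most $T=2/(\kappa\eta^2)$ steps. The final set $G$ satisfies $|G|\ge\kappa^T|G_0|$, and every hyperplane has all but a fraction $\kappa$ of $G$ on one side.

Suppose that $|G|\ge2$, and write $\operatorname{av}$ for the average over $G$. Then
$$\operatorname{av}|x|^2-|\bar x|^2=\frac1{2|G|^2}\sum_{x,x'\in G}|x-x'|^2\ge\frac{\eta^2}4.$$
For $b\in H$, choose the sign of $\pm(\langle x,b\rangle-c)$ that is positive on the majority of $G$. This affine function is at least $g(x)$ on the majority and at least $-2\ge g(x)-3$ on the rest. Averaging, and using $\eta\ge\operatorname{av}g$, we find $g(\bar x)\ge\operatorname{av}g-3\kappa$. Consequently,
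$$F(\bar x,z)\ge V(z)-\delta+\frac{\varepsilon\eta^2}8-\frac{24\kappa}\eta>V(z),$$
which is impossible. Hence $|G|=1$ and $|G_0|\le N:=\kappa^{-T}$.

*Step 2: One cell works for most $z$.* Let $Z_Q$ be the closed set of those $z$ for which $Q$ contains a maximizer of $F(\cdot,z)$. Let $Z_Q^+$ be its geodesic $\delta/2$-neighborhood. The sets $Z_Q$ cover $S$.

Both $F(x,\cdot)$ and $V$ are $1$-Lipschitz, so $Q$ contains a nearly optimal point at every $z\in Z_Q^+$. Step 1 gives
$$\sum_Q\omega(Z_Q^+)\le N\le N\sum_Q\omega(Z_Q).$$
Some cell therefore satisfies $0<\omega(Z_Q^+)\le N\omega(Z_Q)$.

Suppose that $\omega(Z_Q^+)\le9/10$ for this cell, and let $f=\max\{0,\,1-2\operatorname{dist}(\cdot,Z_Q)/\delta\}$. By Cauchy–Schwarz, $\operatorname{Var}f\ge\mathsf Ef^2/10\ge\omega(Z_Q)/10$. The Poincaré inequality on $S$ gives
$$\operatorname{Var}f\le\frac{\mathsf E|\nabla f|^2}{d-1}\le\frac{4N\omega(Z_Q)}{(d-1)\delta^2}.$$
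These bounds are incompatible if $d-1>40N/\delta^2$. Thus $\omega(Z_Q^+)>9/10$, and (3) completes the proof. □

### 4.4 The Measure of the Exposed Set

**Proposition 2** *Let $I\subseteq[-1,1]$ be an interval of positive length at distance $s$ from $0$. Suppose that $u<1-s^2$, and fix $a$ with $\psi_s(u)<a<1$. Define high cases with $q=Ka^{d/2}$, assumed to be less than $1$. Then, for large $d$,*
$$\mathsf E\,\omega(A(H))\le2a^{d/2}.$$

*Proof.* We first choose constants. The inequality $a>\psi_s(u)$ is equivalent to $a(a-u)>(1+s-a)^2$. Hence there are $w>0$ and $t$ with
$$w^2<a-u,\qquad s<t<w\sqrt a-(1-a).$$
Since $t>s$, we can choose $c$ and $\eta\in(0,1)$ with $|c|<t$ and $[c-\eta,c+\eta]\subseteq I$.

Put $\rho=\sqrt a+w$, so that $\rho w-t>w^2+1-a$. Take $\varepsilon\in(0,\sqrt a)$ so small that $t-2\varepsilon>|c|$ and
$$\vartheta^2:=\frac{(\rho w-t)^2}{w^2+1-a+4\rho\varepsilon}>w^2+1-a.$$
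Finally, fix $v$ with $\max(u,1-\vartheta^2)<v<a-w^2$.

Let $K\varphi$ be the density of the measure $B\mapsto\Pr(x_1\in B,\ \text{case 1 is high})$. Then $0\le\varphi\le1$ and $\int\varphi\,d\omega=a^{d/2}$. We call $\int_B\varphi\,d\omega$ the *weight* of $B$.

Take an $\varepsilon$-net of the unit ball with at most $(3/\varepsilon)^d$ points. For net points $y,y'$, let
$$W(y,y')=\{b\in S:\ \langle y,b\rangle>t-\varepsilon,\ \langle y',b\rangle<-t+\varepsilon\}.$$
Call $H$ *good* if it meets every such set of weight at least $v^{d/2}/2$. As $K\ge1$, this fails with probability at most
$$(3/\varepsilon)^{2d}\exp(-nv^{d/2}/2).$$
Since $v>u$, the quantity $nv^{d/2}$ grows exponentially in $d$. The failure probability is thus below $a^{d/2}$ for large $d$. It remains to show that $\omega(A(H))<a^{d/2}$ for every good $H$.

Suppose otherwise, and put $A=A(H)$. Lemma 3 applies to $A$ and provides a cell $Q$. Each of the following statements fails on a set of directions $z$ of measure at most $1/10$:

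1. $h_A(z)\ge\sqrt a-\varepsilon$, by Lemma 2 for the indicator of $A$.
2. Some $x\in Q$ has $\langle x,z\rangle\ge h_A(z)-\varepsilon$, by Lemma 3.
3. The cap $\{b:\langle b,z\rangle\ge w\}$ has weight at least $v^{d/2}$, by Lemma 2.

Choose $z$ such that all three hold for $z$ and the first two hold for $-z$. We obtain $x,x'\in Q$ with
$$\langle x,z\rangle\ge\sqrt a-2\varepsilon,\qquad\langle-x',z\rangle\ge\sqrt a-2\varepsilon.$$

If $\langle b,z\rangle\ge w$ and $\langle b,x\rangle\le t$, then $\langle b,\rho z-x\rangle\ge\rho w-t$. Moreover,
$$|\rho z-x|^2\le\rho^2-2\rho(\sqrt a-2\varepsilon)+1=w^2+1-a+4\rho\varepsilon.$$
By (U), these points $b$ have measure at most $\max(1-\vartheta^2,0)^{(d-2)/2}$, which is below $v^{d/2}/4$ for large $d$. The same holds with $-x'$ in place of $x$.

Removing both sets from the cap in statement 3 shows that
$$\{b:\ \langle x,b\rangle>t,\ \langle x',b\rangle<-t\}$$
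has weight at least $v^{d/2}/2$. This set is contained in $W(y,y')$ for net points $y,y'$ within $\varepsilon$ of $x,x'$. Since $H$ is good, some $b\in H$ satisfies
$$\langle x,b\rangle>t-2\varepsilon>c>-t+2\varepsilon>\langle x',b\rangle.$$
Thus $x$ and $x'$ lie in different cells, a contradiction. □

### 4.5 Proof of Theorem 1(a)

Let $I$ be a bin at distance $s$ from $0$. If $u<1-s^2$, Lemma 1 and Proposition 2 give $p_I\le3Ka^{d/2}$ for every fixed $a\in(\psi_s(u),1)$ and large $d$. This is trivially true if $Ka^{d/2}\ge1$.

If $u\ge1-s^2$, a union bound and (U) give
$$p_I\le n\Pr(\langle x_0,x_1\rangle\in I)\le nK(1-s^2)^{(d-2)/2}.$$
In both cases, $\limsup(p_I/K)^{2/d}\le\psi_s(u)$. Unless $0$ is an interior point of $I$, we have $s=|t_j|$ for some $j$, and (2) follows.

Now let $0$ be an interior point of $I$, and put $r=\min_j|t_j|>0$. If $u\le1-r^2$, then $\psi_0(u)\le\psi_r(u)$, because $(1+s)^2/(2+2s-u)$ increases with $s$. So (2) holds again.

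If $u>1-r^2$, apply Lemma 1 with $q=d^2/n$. The set $H$ is empty with probability at most $e^{-d^2}$. If it contains a point $b$, then $|\langle x,b\rangle|\ge r$ for all $x\in A(H)$. Hence
$$p_I/K\le d^2/n+e^{-d^2}+(1-r^2)^{(d-2)/2},$$
which is also true if $d^2\geq n$. This gives $\limsup(p_I/K)^{2/d}\le u$ and proves (2). □

## 5 THE LOWER BOUND

Let the cases be drawn from $P^*$, and write $\mathrm{err}=\mathrm{err}_n(P^*)$. Positive labels are almost surely distinct. An error occurs whenever a stored case with label $0$ has the query in one of its bins, and $\lambda_0$ is positive and exceeds all stored labels in that bin.

We have $\lambda_1=0$ with probability at least $1/2$. Independently, $\lambda_0$ is positive and the largest of $\lambda_0,\lambda_2,\dots,\lambda_n$ with probability at least $1/(4n)$. Hence $\mathrm{err}\ge1/(8n)$, which accounts for the term $u$ in $\Psi$.

It remains to fix a cut $t$, put $s=|t|$, and show that $\liminf\mathrm{err}^{2/d}\ge\psi_s(u)$. If $t\ge0$, let $I$ be the bin just above $t$, and put $J=I$ and $z_i=x_i$. Otherwise, let $I$ be the bin just below $t$, and put $J=-I$ and $z_i=-x_i$. In both cases, $J\subseteq[s,1]$ has left end point $s$, and $x_j$ lies in the bin $I$ of $x_i$ exactly if $\langle z_i,x_j\rangle\in J$.

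### 5.1 Sparse Bins

Suppose that $u\ge1-s^2$. The measure $\mu$ of the bin $I$ of an instance satisfies $\mu^{2/d}\to1-s^2$, by (U) and (L).

Let $W$ count the stored cases with label $0$ for which the query wins in the bin $I$ with a positive label. Then $W>0$ implies an error. Moreover, $W$ is at most the number of stored cases having the query in their bin $I$. This number is binomial with parameters $n$ and $\mu$, so $\mathsf EW^2\le n\mu+(n\mu)^2$.

By exchangeability, $\mathsf EW$ is the probability that $\lambda_1=0$ and that one of the other $n$ cases lies in the bin $I$ of $x_1$ and has a positive label. With probability $1/4$, we have $\xi_1=0$ and $\langle z_1,e\rangle\ge0$. At least half of the bin then has a positive inner product with $e$, because $J\subseteq[0,1]$. Thus
$$\mathsf EW\ge\tfrac14\big(1-e^{-n\mu/4}\big)\ge\tfrac1{20}\min(1,n\mu),$$
and
$$\mathrm{err}\ge\frac{(\mathsf EW)^2}{\mathsf EW^2}\ge\frac1{800}\min\{n\mu,(n\mu)^{-2}\}.$$
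Since $(n\mu)^{2/d}\to(1-s^2)/u\le1$, the claim follows.

### 5.2 Populated Bins

Suppose that $u<1-s^2$, and put $a=\psi_s(u)<1$. We must show that many cases have different winners.

For $\alpha,\beta\in[0,\pi/2)$ and a point $z\in S$ with $\langle z,e\rangle=-\sin\alpha$, let
$$G(\alpha,\beta)=\omega\{b:\ \langle z,b\rangle\in J,\ \langle b,e\rangle>\sin\beta\}.$$
If $\langle z,b\rangle=\tau$ and $\langle b,e\rangle=\sin\theta$, the projection $y$ of $b$ onto the span of $z$ and $e$ satisfies
$$1-|y|^2=\frac{(\cos(\alpha+\theta)-\tau)(\cos(\alpha-\theta)+\tau)}{\cos^2\alpha}.\tag{4}$$

**Lemma 4** *If $\beta\le\alpha$, then $G(\beta,\alpha)\le G(\alpha,\beta)$.*

*Proof.* Insert (4) into (1). The area element is $\cos\theta\,d\theta\,d\tau/\cos\alpha$. With $\theta=\beta+r$, we obtain
$$G(\alpha,\beta)=\frac{d-2}{2\pi}\iint\frac{\cos(\beta+r)}{\cos^{d-3}\alpha}\Big[(\cos(\alpha+\beta+r)-\tau)(\cos(\alpha-\beta-r)+\tau)\Big]^{(d-4)/2}dr\,d\tau,$$
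where $\tau\in J$ and $0<r<\arccos\tau-\alpha-\beta$. The domain is symmetric in $\alpha$ and $\beta$, and all factors are nonnegative on it. Exchanging $\alpha$ and $\beta$ increases none of them, since
$$\cos(\alpha+r)\le\cos(\beta+r),\qquad\cos\alpha\le\cos\beta,\qquad\cos(\alpha-\beta+r)\le\cos(\alpha-\beta-r).\qquad□$$

Fix $a_1<a_2<a$ with $a_1$ close to $a$. We claim that, for large $d$ and all $\alpha$ with $\cos^2\alpha\in[a_1,a_2]$,
$$G(\alpha,\alpha)\le\frac1{2n},\qquad G(\alpha,0)\ge\frac1n.\tag{5}$$

On the set defining $G(\alpha,\alpha)$, the expression (4) is at most its value for $\tau=s$ and $\theta=\alpha$. This value is
$$2(1+s)-\frac{(1+s)^2}{\cos^2\alpha}\le2(1+s)-\frac{(1+s)^2}{a_2}<u.$$
The first bound now follows from (U). If $u=0$, the set is empty.

For $\tau=s$ and $\theta=0$, the expression (4) equals $1-s^2/\cos^2\alpha$. At $\cos^2\alpha=a$, this exceeds $u$ by $(1+2s)(1/a-1)>0$. For $a_1$ close to $a$, the second bound therefore follows from (L), applied to a small disc near this point.

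For $1\le i\le n$, let $E_i$ be the event that the following conditions hold.

* $\xi_i=0$, $\xi_0=1$ and $\langle z_i,x_0\rangle\in J$.
* $\langle z_i,e\rangle=-\sin\alpha$ and $\langle x_0,e\rangle=\sin\beta$, where $0<\beta\le\alpha$, $\cos^2\alpha\in[a_1,a_2]$ and $G(\alpha,\beta)\le1/n$.
* No other stored case $j$ has $\langle z_i,x_j\rangle\in J$ and $\langle x_j,e\rangle>\sin\beta$.
* No other stored case $j$ has $\langle z_j,x_0\rangle\in J$ and $\langle z_j,e\rangle<-\sin\alpha$.

Almost surely, the first three conditions imply an error, and the last one makes the events $E_i$ disjoint.

Given a point $z_i$ with an admissible $\alpha$, (5) and the continuity of $G(\alpha,\cdot)$ show that the admissible points $x_0$ have measure $1/n-G(\alpha,\alpha)\ge1/(2n)$.

A further case violates the third condition with probability $G(\alpha,\beta)$. By reflection, it violates the fourth with probability $G(\beta,\alpha)$. Both probabilities are at most $1/n$, by Lemma 4. Since $u<1$, we have $n\to\infty$, and $(1-2/n)^{n-1}\ge1/9$ for large $d$.

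Summing over $i$ gives
$$\mathrm{err}\ge n\cdot\frac14\cdot\frac1{2n}\cdot\frac19\cdot\omega\big\{z:\ \sqrt{1-a_2}\le-\langle z,e\rangle\le\sqrt{1-a_1}\big\}.$$
By (L), $\liminf\mathrm{err}^{2/d}\ge a_1$. Letting $a_1\to a$ completes the proof of Theorem 1(b). □

The coins are not needed in Section 5.2 if $t\ge0$, since the cases $i$ used there have $\langle x_i,e\rangle<0$. For such cuts, the noise-free target $\max(\langle x,e\rangle,0)$ already attains $\psi_t(u)$ whenever $u<1-t^2$.

## 6 CONCLUDING REMARKS

A global similarity profile owes its confidence to exchangeability alone. Local profiles attached to all cases need help from the geometry of the instance space. They can fail on most queries in one dimension. On a high-dimensional sphere, with instances close to uniform, they are credible for every distribution of real labels once the memory size is exponentially large and away from finitely many critical scales.

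Theorem 1 determines exponential orders only. Its upper bound is uninformative for memories of subexponential size, and the dimension $d_0$ supplied by the proof is far beyond practical values. Sharp bounds at fixed dimension remain open, as does the exact order when only the $k$ nearest neighbors are consulted.

## REFERENCES

[1] M. Anthony and J. Ratsaby, 'A probabilistic approach to case-based inference', *Theoretical Computer Science*, **589**, 61–75, (2015).

[2] A. Baernstein II and B.A. Taylor, 'Spherical rearrangements, subharmonic functions, and ∗-functions in n-space', *Duke Mathematical Journal*, **43**(2), 245–268, (1976).

[3] L.P. Barnes, A. Özgür, and X. Wu, 'An isoperimetric result on high-dimensional spheres', arXiv:1811.10533, (2018).

[4] A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak, 'Borsuk–Ulam and replicable learning of large-margin halfspaces', arXiv:2503.15294, (2025).

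[5] M. Gromov and V.D. Milman, 'A topological application of the isoperimetric inequality', *American Journal of Mathematics*, **105**, 843–854, (1983).

[6] E. Hüllermeier, 'Focusing search by using problem solving experience', in *Proc. ECAI–2000*, pp. 55–59, (2000).

[7] E. Hüllermeier, 'Instance-based prediction with guaranteed confidence', in *Proc. ECAI–2004*, (2004).

[8] E. Hüllermeier, 'Credible case-based inference using similarity profiles', *IEEE Transactions on Knowledge and Data Engineering*, **19**(6), 847–858, (2007).

[9] A. Ibiapina, C. Gomes, A. Pio, S. Belo, and E. Ferreira, 'An orthogonality inequality in $\mathbb{RP}^{n-1}$ and the double-cap conjecture', arXiv:2610.27523, (2026).

[10] M. Malliaris and S. Shelah, 'Regularity lemmas for stable graphs', *Transactions of the American Mathematical Society*, **366**, 1551–1585, (2014).

[11] V. Pestov, 'On the geometry of similarity search: dimensionality curse and concentration of measure', arXiv:cs/9901004, (1999).
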